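# How Far Distance Measures Determine the Mutual Information of Population Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately distances between response probabilities fix the mutual information (MI) between a discrete stimulus and a population of independent Poisson neurons. Suppose that the rate of each neuron varies by at most a factor $\kappa$, and that two populations agree in all distances that involve at most $k$ stimuli. We find the worst-case ratio $\rho_k$ of their MIs for every $k\ge2$ and $\kappa>1$, as the value of a polynomial approximation problem in one variable. For pairs it is $(\kappa\ln\kappa-\kappa+1)/(\kappa-1-\ln\kappa)$. It exceeds one for every $k$, and for large $k$ it is asymptotic to $\max\{1,\ln\kappa/(2\ln k)\}$. The ratio is approached by populations with exponentially many stimuli that are identical, up to relabeling of neurons, on every set of $k$ stimuli. In one population the MI saturates exponentially with size. In the other it stays below a fixed fraction of the stimulus entropy, and decoding fails.

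---

A population of noisy neurons often has to distinguish among a very large number of stimuli. Its success is measured by the MI between stimulus and response, which depends on the responses to all the stimuli at once. Most tractable measures of a code, such as the Fisher Information (FI), the Kullback-Leibler distance $D_{KL}$ and the Chernoff Distance $D_C$, compare only two stimuli at a time. It is therefore important to know how much of the MI such comparisons can reveal.

For a continuous stimulus, the MI of a large population is related to the FI [1]. Kang and Sompolinsky [2] found that for a fixed finite set of stimuli, the MI approaches the stimulus entropy with an exponent equal to the smallest $D_C$. The same exponent governs the discrimination error. Exponential saturation has since been seen in models fitted to large recordings [3]. For an arbitrary number of stimuli, the MI can be bounded below using Chernoff-type distances and above using $D_{KL}$ [4-6]. For many equidistant stimuli, however, these bounds remain a factor of four apart even when tuning is very weak. With additive white Gaussian noise, the pairwise distances determine the MI, and it is monotone in them [7]. In general pairwise data do not determine a channel [8], and distances among several codewords have been used in coding theory [9]. To our knowledge, the accuracy with which distances of a given order determine the MI has not been found.

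Here we find this accuracy for Poisson neurons, with no restriction on the number of neurons, the number of stimuli or the prior. For pairs, the Bhattacharyya distance alone gives the best possible guarantee. For comparisons of $k$ stimuli, we show that neurons with only two firing rates are the worst case. We then construct populations that approach the bound. They show that the results of Ref. [2] cannot be extended to all codes with exponentially many stimuli, either by changing the distance or by adding corrections of any fixed order.

We consider $N$ neurons and a stimulus $\theta$ with $M$ values and entropy $H$. Logarithms are natural. Given $\theta$, the spike counts ${\bf r}=(r_1,\dots,r_N)$ are independent Poisson variables with means $f_i(\theta)>0$. The population has *contrast at most* $\kappa$ if $f_i(\theta)\le\kappa f_i(\phi)$ for all $i,\theta,\phi$. Throughout, $\kappa>1$, $a=1/\kappa$ and $k\ge2$. For weights $\alpha_j\ge0$ with sum one, the distance among $k$ stimuli is

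$$
D_\alpha(\theta_1,\dots,\theta_k)=-\ln\sum_{\bf r}\prod_{j}P({\bf r}|\theta_j)^{\alpha_j}
=\sum_{i}\Big[\sum_j\alpha_jf_i(\theta_j)-\prod_jf_i(\theta_j)^{\alpha_j}\Big]. \tag{1}
$$

This is minus the logarithm of the Hellinger transform [8]. For $k=2$, its maximum over $\alpha$ is $D_C$, and its value at equal weights is the Bhattacharyya distance $D_{1/2}$.

Two populations $A$ and $B$ with the same stimuli are *$k$-equivalent* if all their distances (1) agree. They are *$k$-identical* if, for every set of at most $k$ stimuli, their neurons can be matched one-to-one so that matched neurons have the same response probabilities on that set. The second property is stronger. It makes every measure computed from $k$ response distributions agree, provided that the measure ignores the labels of the neurons.

For a distribution $\mu$ over the stimuli, with average $\langle\cdots\rangle$, define

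$$
{\rm Ent}(f)=\langle f\ln f\rangle-\langle f\rangle\ln\langle f\rangle,\qquad \Gamma(\mu)=\sum_i{\rm Ent}(f_i). \tag{2}
$$

If $f=1$ with probability $q$ and $f=a$ otherwise, then ${\rm Ent}(f)$ equals

$$
E(q)=(1-q)\,a\ln a-z\ln z,\qquad z=a+(1-a)q. \tag{3}
$$

Let ${\cal P}$ be the space of polynomials of degree at most $k$ that vanish at $0$ and $1$, and set

$$
\rho_k=\min\{\rho\ge1:\ \Pi\le E\le\rho\,\Pi\ \text{ on }[0,1]\text{ for some }\Pi\in{\cal P}\}. \tag{4}
$$

The minimum exists because $E(q)/[q(1-q)]$ extends to a positive continuous function on $[0,1]$.

We will prove two statements. The first is that *any two $k$-equivalent Poisson populations of contrast at most $\kappa$ satisfy, for every prior,*

$$
I_A\le\rho_k\,I_B. \tag{5}
$$

The second is that this cannot be improved. *For every $1<\lambda<\rho_k$ there are $c>0$ and a sequence of $k$-identical pairs of such populations, with $N\to\infty$ and $M=e^{\Theta(N)}$ equally likely stimuli, for which*

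$$
\min_{\theta\ne\phi}D_C(\theta,\phi)\ge cN,\qquad H-I_A\le e^{-cN},\qquad I_B\le H/\lambda. \tag{6}
$$

*The error probability of Maximum-Likelihood (ML) discrimination is at most $e^{-cN}$ in $A$ and tends to one in $B$.*

We begin by reducing the comparison of MIs to a comparison of $\Gamma$. Let $I(\tau;\mu)$ be the MI under the prior $\mu$ when the neurons are observed for a time $\tau$, so that the mean counts are $\tau f_i$. For a fixed population,

$$
I(\tau;\mu)=\tau\,\Gamma(\mu)+O(\tau^2)\quad\text{uniformly in }\mu. \tag{7}
$$

This is the usual short-time information rate [10]. To check uniformity, write $I=\sum_{\bf r}{\rm Ent}(P({\bf r}|\cdot))$. The empty response has probability $1+O(\tau)$ under every stimulus and contributes $O(\tau^2)$. A single spike of neuron $i$ contributes $\tau\,{\rm Ent}(f_i)+O(\tau^2)$. A response with $n\ge2$ spikes has log-likelihood ratios at most $n\ln\kappa+O(\tau)$, so all such responses together contribute $O(\tau^2)$.

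Suppose that $\Gamma_A(\mu)\le\rho\,\Gamma_B(\mu)$ for all $\mu$, with $\rho>0$. Fix a prior, and let $F(\sigma,\tau)$ be the MI obtained by observing $A$ for a time $\sigma$ and $B$ for a time $\tau$, independently given $\theta$. Counts are sufficient statistics, so by the chain rule

$$
F(\sigma+\Delta,\tau)-F(\sigma,\tau+\rho\Delta)
$$

is the average of $I_A(\Delta;\mu)-I_B(\rho\Delta;\mu)$ over the posterior $\mu$ given the observations up to $(\sigma,\tau)$. By Eq. (7) it is at most a constant times $\Delta^2$. Summing these differences from $(\tau,0)$ to $(0,\rho\tau)$ and letting $\Delta\to0$ yields

$$
\Gamma_A\le\rho\,\Gamma_B\ \text{ for all }\mu\quad\Longrightarrow\quad I_A(\tau)\le I_B(\rho\tau). \tag{8}
$$

This is a continuous-time form of the tensorization of the "more capable" order of channels [11,12].

The information in a new observation is $H({\rm new}|{\rm old})-H({\rm new}|\theta)$, which can only decrease when more old observations are available. Hence $I_B(\tau)$ is concave. Since $I_B(0)=0$, the hypothesis of Eq. (8) with $\rho\ge1$ gives $I_A\le\rho I_B$.

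We first treat pairs of stimuli, where the optimal estimate has a simple form. Let $\ell(x,y)=x\ln(x/y)-x+y$. Then

$$
{\rm Ent}(f)=\min_y\langle\ell(f,y)\rangle,\qquad {\rm Var}\sqrt f=\min_y\big\langle(\sqrt f-\sqrt y)^2\big\rangle,
$$

and both minima are attained between $\min f$ and $\max f$. The ratio $\ell(x,y)/(\sqrt x-\sqrt y)^2$ increases with $v=\sqrt{x/y}$ (cf. Ref. [4]), since by Taylor's formula it equals $4\int_0^1(1-s)[1+\ln(1-s+sv)]\,ds$. Therefore

$$
c_-\sum_i{\rm Var}\sqrt{f_i}\le\Gamma\le c_+\sum_i{\rm Var}\sqrt{f_i},\qquad
c_-=\frac{\ell(1,\kappa)}{(\sqrt\kappa-1)^2},\quad c_+=\frac{\ell(\kappa,1)}{(\sqrt\kappa-1)^2}. \tag{9}
$$

The sum of variances is the average of $D_{1/2}(\theta,\phi)$ over two stimuli drawn independently from $\mu$.

Let $G(\tau)$ be the MI between $\theta$ and $\sqrt{2\tau}\,{\bf x}(\theta)+{\bf Z}$, where $x_i=\sqrt{f_i}$ and ${\bf Z}$ is a standard Gaussian vector. Since $|{\bf x}(\theta)-{\bf x}(\phi)|^2=2D_{1/2}(\theta,\phi)$, the function $G$ depends only on the prior and on $D_{1/2}$.

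It obeys Eq. (7) with the rate $\sum_i{\rm Var}\sqrt{f_i}$. Indeed, after centering ${\bf x}$, it equals $\tau\langle|{\bf x}|^2\rangle$ minus the KL distance of the output from ${\bf Z}$. That distance is at most the $\chi^2$ distance $\langle e^{2\tau{\bf x}(\theta)\cdot{\bf x}(\phi)}\rangle-1=O(\tau^2)$. This channel is a Brownian motion with drift $\sqrt2\,{\bf x}(\theta)$ observed for a time $\tau$, so the proofs of Eq. (8) and of concavity apply to it. We obtain

$$
G(c_-)\le I\le G(c_+)\le\frac{c_+}{c_-}\,G(c_-). \tag{10}
$$

We will see below that $c_+/c_-=\rho_2$. Thus, by Eq. (6), no pairwise measure or combination of such measures can improve the worst-case factor in Eq. (10). For the Chernoff Distance, concavity in $\alpha$ gives $D_{1/2}\le D_C\le2D_{1/2}$. By Eqs. (8) and (9), $D_C$ alone fixes the MI within a factor $2\rho_2$.

Comparisons of more than two stimuli require a different representation of ${\rm Ent}(f)$. Let $f$ have contrast at most $\kappa$, and clip it at a level $u$. Define

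$$
m(u)=\langle\min(f,u)\rangle,\qquad q(u)=m'(u)=\mu(f>u),\qquad z(u)=m(u)/u .
$$

For a continuous function $\chi$ on $[a,1]$ with $\chi(1)=0$, let

$$
\Phi_\chi(f)=\int_0^{\max f}q(u)\,\chi(z(u))\,du. \tag{11}
$$

The derivative of ${\rm Ent}(\min(f,u))$ with respect to $u$ is $-q(u)\ln z(u)$. Hence ${\rm Ent}(f)=\Phi_\chi(f)$ for $\chi=-\ln z$. For $\chi=(1-z)^j$ with $1\le j\le k-1$, we have instead

$$
\Phi_\chi(f)=\Big\langle\int_0^{f(\theta_1)}\prod_{l=2}^{j+1}\Big(1-\frac{f(\theta_l)}u\Big)_+du\Big\rangle, \tag{12}
$$

where the $\theta_l$ are drawn independently from $\mu$.

The sum of Eq. (12) over the neurons is determined by the distances (1). To see this, fix $\theta_1,\dots,\theta_k$ and let ${\bf y}_i$ have components $\ln[f_i(\theta_l)/f_i(\theta_1)]$, $l=2,\dots,k$. As a function of $(\alpha_2,\dots,\alpha_k)$, Eq. (1) is an affine function minus $\sum_if_i(\theta_1)e^{\alpha\cdot{\bf y}_i}$. Exponentials with distinct nonzero ${\bf y}$ are linearly independent modulo affine functions. So the distances determine $\sum_{i:{\bf y}_i={\bf y}}f_i(\theta_1)$ for each ${\bf y}\ne0$. This suffices, because the integral in Eq. (12) is homogeneous of degree one in the rates and vanishes when they are all equal.

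Write $\Phi_\chi[q]$ for the value of Eq. (11) on the two-level neuron of Eq. (3). The main step is to show that these neurons control all the others:

$$
\Phi_\chi[q]\ge0\ \text{ for all }0<q<1\quad\Longrightarrow\quad\Phi_\chi(f)\ge0 \tag{13}
$$

for every $\mu$ and every $f$ of contrast at most $\kappa$. We do this by writing $\Phi_\chi(f)$ as a mixture of the $\Phi_\chi[q]$, with nonnegative weights that do not depend on $\chi$.

Let $u_0<\dots<u_J$ be the values that $f$ takes with positive probability. We may assume $J\ge1$. The variable $t=-\ln[1-z(u)]$ decreases strictly from $\infty$ to $0$ as $u$ runs over $(u_0,\infty)$. Regard $m$ as a function of $t$, equal to $\langle f\rangle$ for all $t\le t_0=t(u_J)$, and put $w=-dm/dt$. Then

$$
\Phi_\chi(f)=\int_{t_0}^\infty\chi(1-e^{-t})\,w(t)\,dt. \tag{14}
$$

Set $b=1-a$. Since $z(u_J)>a$, we have $t_0>-\ln b$.

On a piece $u_{j-1}<u<u_j$, the slope $q$ is constant and $m=(1-q)v+qu$, where $v$ is the mean of $f$ given $f<u$. Solving for $u$ in terms of $t$ gives

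$$
u=\frac{v\,(1-q)e^t}{(1-q)e^t-1},\qquad w=\frac{q\,u}{(1-q)e^t-1}. \tag{15}
$$

Thus $w$ is piecewise smooth, integrable and of bounded variation. At fixed $u$ and $t$ the last expression increases with $q$, and $q$ increases with $t$. Hence all jumps of $w$ are upward.

If $f$ takes just two values $v<V$, Eq. (15) becomes

$$
w(t)=q\,v\,\xi\,K_\xi(t-t_0),\qquad K_\xi(t)=\frac{e^t}{(e^t-\xi)^2}\,{\bf 1}_{t\ge0}, \tag{16}
$$

with $\xi=1-v/V\le b$ and $e^{-t_0}=(1-q)\xi$. For $v=a$ and $V=1$ we have $\xi=b$, and $t_0$ ranges over $(-\ln b,\infty)$ as $q$ varies. To prove Eq. (13) it is therefore enough to show that every $w$ is a convolution $K_b*\nu$, with $\nu$ a finite nonnegative measure on $[t_0,\infty)$.

We invert the convolution with the Laplace transform,

$$
\hat K_b(x)=\sum_{n\ge1}\frac{n\,b^{n-1}}{x+n}.
$$

This is a Stieltjes function. The reciprocal of a nonzero Stieltjes function has the form $\gamma_0+\gamma_1x+\int_0^\infty(1-e^{-xs})\beta(s)\,ds$, with $\gamma_0,\gamma_1\ge0$ and $\beta$ completely monotone (Ref. [13], Definition 6.1 and Theorem 7.3). In particular, $\beta$ is nonnegative and nonincreasing. Here $1/\hat K_b=a^2x+O(1)$ as $x\to\infty$, so $\gamma_1=a^2$ and $\beta$ is integrable. Thus $1/\hat K_b=a^2x+\gamma-\hat\beta(x)$ for a constant $\gamma$.

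It follows that $w=K_b*\nu$ for the finite signed measure $\nu=a^2dw+(\gamma w-\beta*w)\,dt$ on $[t_0,\infty)$. Its atoms are positive, since $w$ jumps upward. Between the jumps its density is

$$
{\cal L}w(t)=a^2w'(t)+\gamma w(t)-\int_0^\infty\beta(s)\,w(t-s)\,ds. \tag{17}
$$

The same inversion applied to $K_b$ gives a point mass at zero, so ${\cal L}K_b(t)=0$ for $t>0$.

Two comparisons show that ${\cal L}w\ge0$. First let $\xi\le b$ and $t>0$, and put $C=K_\xi(t)/K_b(t)$. The ratio $K_\xi/K_b=[(e^t-b)/(e^t-\xi)]^2$ is nondecreasing. Hence $K_\xi\le CK_b$ to the left of $t$, and $K_\xi'(t)\ge CK_b'(t)$. Since $\beta\ge0$, we get ${\cal L}K_\xi(t)\ge C{\cal L}K_b(t)=0$. This settles all two-level neurons.

For general $f$, take $t$ inside a piece, with corresponding level $u$. Let $\tilde f$ be obtained by replacing $f$ with its conditional mean on each of the events $\{f<u\}$ and $\{f>u\}$. It has two levels and contrast at most $\kappa$. By Jensen's inequality its clipped mean satisfies $\tilde m\ge m$ at every level, with equality on the chosen piece. The same holds as functions of $t$, because a ray $m=zu$ meets the higher concave graph farther from the origin. Thus $\tilde w=w$ near $t$. Moreover, because $\beta$ is nonincreasing,

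$$
(\beta*w)(t)=\int_0^\infty[m(t-s)-m(t)]\,(-d\beta(s))
\le\int_0^\infty[\tilde m(t-s)-\tilde m(t)]\,(-d\beta(s))=(\beta*\tilde w)(t).
$$

So ${\cal L}w(t)\ge{\cal L}\tilde w(t)\ge0$. This proves $\nu\ge0$, and with it Eq. (13).

We can now prove Eq. (5). For $\chi=(1-z)^j$,

$$
\Phi_\chi[q]=q(1-q)^j\int_a^1(1-a/u)^j\,du ,
$$

and these polynomials, for $1\le j\le k-1$, form a basis of ${\cal P}$. Hence the optimal $\Pi$ in Eq. (4) equals $\Phi_{\chi_*}[q]$ for a linear combination $\chi_*$ of the $(1-z)^j$. Applying Eq. (13) to $-\ln z-\chi_*$ and to $\rho_k\chi_*+\ln z$ gives

$$
\Phi_{\chi_*}(f)\le{\rm Ent}(f)\le\rho_k\,\Phi_{\chi_*}(f). \tag{18}
$$

For every $\mu$, the sum $\sum_i\Phi_{\chi_*}(f_i)$ is the same in two $k$-equivalent populations. Therefore $\Gamma_A\le\rho_k\Gamma_B$, and Eq. (5) follows from Eq. (8) and concavity.

The constant $\rho_k$ has the following properties:

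$$
\rho_2=\frac{\kappa\ln\kappa-\kappa+1}{\kappa-1-\ln\kappa}, \tag{19}
$$

$$
\rho_k-1=\Theta\!\left(\frac1{k^2}\Big[\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big]^k\right)\qquad(k\to\infty,\ \kappa\text{ fixed}), \tag{20}
$$

$$
\rho_k=(1+o(1))\max\Big\{1,\frac{\ln\kappa}{2\ln k}\Big\}\qquad(k\to\infty,\text{ uniformly in }\kappa). \tag{21}
$$

For weak tuning, $\rho_2\approx1+(\kappa-1)/3$. The Poisson example of Ref. [2] has $\kappa\le23/17$, which gives $\rho_2<1.11$. At $\kappa=10$ and $\kappa=100$, $\rho_2$ is about $2.09$ and $3.83$. By Eq. (21), guaranteeing a fixed factor $\rho>1$ at high contrast requires comparisons of $\kappa^{1/(2\rho)+o(1)}$ stimuli at a time.

To derive these formulas, write $E=(z-a)(1-z)g(z)$, where $g$ is the second divided difference of $x\ln x$ at $a,z,1$. The identity $1/x=\int_0^\infty2s(s+x)^{-3}ds$ gives

$$
g(z)=\int_0^\infty\frac{s\,ds}{(s+a)(s+z)(s+1)}. \tag{22}
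$$

Thus $\rho_k$ is the least $\rho$ such that $p\le g\le\rho p$ on $[a,1]$ for a polynomial $p$ of degree at most $d=k-2$. Since $g$ decreases, $\rho_2=g(a)/g(1)=\ell(1,a)/\ell(a,1)$. This is Eq. (19), and it equals $c_+/c_-$.

For Eq. (20), put $z=[1+a-(1-a)\cos\omega]/2$ and expand $1/(s+z)$ in cosines. For $j\ge1$, the coefficient of $\cos j\omega$ in $g$ is

$$
g_j=2\int_0^\infty\frac{s\,\zeta_s^{\,j}\,ds}{[(s+a)(s+1)]^{3/2}},\qquad
\zeta_s=\frac{\sqrt{s+1}-\sqrt{s+a}}{\sqrt{s+1}+\sqrt{s+a}}.
$$

All $g_j$ are positive, so $g$ is not a polynomial and $\rho_k>1$ for every $k$. The logarithmic derivative of $\zeta_s$ is $-[(s+a)(s+1)]^{-1/2}$, and Laplace's method gives $g_j\sim2\sqrt\kappa\,\zeta_0^{\,j}/j^2$. The error $\varepsilon_d$ of the best uniform approximation to $g$ of degree $d$ lies between $g_{d+1}/2$ and $\sum_{j>d}g_j$. For large $d$,

$$
\frac{\varepsilon_d}{g(a)}\le\rho_k-1\le\frac{2\varepsilon_d}{g(1)-2\varepsilon_d},
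$$

where the upper bound uses the best approximant lowered by $\varepsilon_d$. This proves Eq. (20).

For the upper bound in Eq. (21), let $\delta=(\ln d/d)^2$ and let $g^\delta$ be the part of the integral (22) with $s\ge\delta$. With $T_d$ the Chebyshev polynomials,

$$
\frac1{s+z}\left[1-\frac{T_{d+1}(1-2z)}{T_{d+1}(1+2s)}\right]
$$

is a polynomial of degree $d$ in $z$. For $s\ge\delta$ it approximates $1/(s+z)$ on $[0,1]$ with relative error at most $1/T_{d+1}(1+2\delta)=o(1)$. Integration over $s$ gives an equally good approximation to $g^\delta$. Since $s/(s+a)$ increases with $s$, dropping this factor from both integrals gives

$$
1\le\frac{g(z)}{g^\delta(z)}\le\frac{\ln(1/z)}{\ln[(1+\delta)/(z+\delta)]}.
$$

For $z\ge\sqrt\delta$ the right side is at most $1+\sqrt\delta$. For $a\le z<\sqrt\delta$ its denominator is at least $\min\{\ln(1/z),\ln(1/\delta)\}-\ln2$. In both cases the ratio is at most $(1+o(1))\max\{1,\ln\kappa/\ln(1/\delta)\}$, as required.

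For the lower bound we may assume $\kappa\ge d^2$. Let $p\le g\le\rho_kp$ and $\eta=(d\ln d)^{-2}$. On the interval $[a+\eta(1-a),1]$, Eq. (22) gives

$$
0<p\le g\le\frac{\ln(1/\eta)}{1-\eta}=(2+o(1))\ln d .
$$

Outside an interval, a polynomial bounded on it grows no faster than the corresponding Chebyshev polynomial. So $p(a)$ exceeds this bound by at most the factor $T_d((1+\eta)/(1-\eta))=1+o(1)$. But $\rho_kp(a)\ge g(a)\ge\ln\kappa-1$. This completes the proof of Eq. (21).

We now construct the populations of Eq. (6). For pairs, the mechanism is already present in the tuning curves used as an example in Ref. [2], where each neuron has one preferred stimulus. Take $L$ equally likely stimuli and $L$ such neurons. In $A$, a neuron has rate $1$ for its own stimulus and rate $a$ for the others. In $B$ the two rates are exchanged, so that the neuron is suppressed by its own stimulus.

In both populations, any two stimuli are distinguished by exactly two neurons, with rates $(1,a)$ and $(a,1)$. After padding with untuned neurons, the populations are 2-identical. Yet as $L\to\infty$,

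$$
\Gamma_A=LE(1/L)\to\ell(1,a),\qquad\Gamma_B=LE(1-1/L)\to\ell(a,1), \tag{23}
$$

and the ratio of these limits is $\rho_2$.

For general $k$ we use the duality between polynomial approximation and moment matching, as in lower bounds for entropy estimation [14]. Fix $1<\lambda<\rho_k$. No $\Pi\in{\cal P}$ satisfies $E/\lambda\le\Pi\le E$ on $[0,1]$. The constraints at any $k-1$ interior points confine $\Pi$ to a compact set, so the constraints are already inconsistent on a finite set of rational points $q\in(0,1)$. By Farkas' lemma there are weights $W_A(q),W_B(q)\ge0$ on this set with

$$
\sum_qW_A\Pi=\sum_qW_B\Pi\quad\text{for all }\Pi\in{\cal P},\qquad
\sum_qW_AE>\lambda\sum_qW_BE. \tag{24}
$$

The equalities and nonnegativity define a rational polyhedral cone, so the weights may be taken rational.

From these weights we build two blocks of neurons, $X=A,B$, that respond to $L\ge k$ symbols. For each set $S$ of symbols, block $X$ contains

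$$
C\sum_qW_X(q)\,q^{|S|}(1-q)^{L-|S|}
$$

neurons with rate $1$ on $S$ and rate $a$ elsewhere. Here $C$ is a common denominator for both blocks.

On any $k$ symbols, the number of neurons showing a given pattern with $j$ high rates is $C\sum_qW_X(q)\,q^j(1-q)^{k-j}$. For $0<j<k$ this is the same in both blocks, by Eq. (24). For $j=0$ and $j=k$ the discrepancy does not depend on the chosen symbols. We remove it by adding untuned neurons, with rate $a$ or $1$, to the block that has fewer. The blocks are now $k$-identical.

For equally likely symbols, $\Gamma_X/C$ is the sum over $q$ of $W_X(q)$ times the mean of $E(|S|/L)$, where $|S|$ is binomial with parameters $L,q$. This tends to $\sum_qW_XE$ as $L\to\infty$, so we can fix $L$ with $\Gamma_A>\lambda\Gamma_B$. By Eq. (7) we can then multiply all rates by a small constant $\epsilon$ so that the MIs of the blocks satisfy $j_A>\lambda j_B$. Choose $R$ with $\lambda j_B<R<j_A$.

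Each full population consists of $n$ copies of its block, so $N$ is proportional to $n$. A stimulus is a word of $n$ symbols, one for each block. For any choice of words the populations are $k$-identical, since the neurons can be matched block by block.

We choose the words by the channel coding theorem [15]. It states that if $R$ is below the capacity of a finite memoryless channel, then for some $c'>0$ and all large $n$ there are $M=\lceil e^{nR}\rceil$ words that can each be decoded with error probability at most $e^{-c'n}$. We apply it to block $A$, after truncating the counts at a level high enough to keep its MI above $R$.

The ML error in $A$ is then at most $e^{-c'n}$, and Fano's inequality makes $H-I_A$ exponentially small. For $\theta\neq\phi$, the Cauchy-Schwarz inequality on the decoding region of $\theta$ and on its complement gives $e^{-D_{1/2}(\theta,\phi)}\le2e^{-c'n/2}$. Since $D_C\ge D_{1/2}$, this proves the first two parts of Eq. (6).

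Population $B$ has the same distances but cannot discriminate the stimuli. Let $Q$ be the response distribution of one block $B$ under equally likely symbols. Permuting the symbols only relabels the neurons of this block. Hence, under every stimulus $\theta$,

$$
S_n=\ln\frac{P({\bf r}|\theta)}{Q^{\otimes n}({\bf r})}
$$

is a sum of $n$ independent, identically distributed terms with mean $j_B$. It follows that $I_B\le nj_B<H/\lambda$, which completes Eq. (6). For $j_B<R'<R$, the probability of a correct decision by any discriminator is at most

$$
{\rm Prob}(S_n>nR')+e^{nR'}/M, \tag{25}
$$

because the decision regions are disjoint and have total $Q^{\otimes n}$-measure at most one. Both terms tend to zero, so the ML error in $B$ tends to one.

The example also has a version with a continuous stimulus. Assign each word an arc of unit length on a circle, with a uniform prior. On that arc, multiply the excess of every rate over $\epsilon a$ by a common smooth function with values in $[0,1]$. Let this function vanish near the ends of the arc and equal one on a fraction $1-\eta$ of it. The populations remain $k$-identical, and so have the same FI everywhere. Fano's inequality gives $I_A\ge(1-\eta-o(1))nR$, while comparison with $Q^{\otimes n}$ gives $I_B\le n[j_B+O(\eta)]$. Thus $I_A>\lambda I_B$ for small $\eta$ and large $n$.

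Finally, consider arbitrary independent neurons with finitely many responses and $P_i(r|\theta)\le\kappa P_i(r|\phi)$. Replace each neuron by a Poisson number of independent copies, with mean $\tau$. The numbers of copies that give each response form a Poisson population with means $\tau P_i(r|\theta)$ and contrast at most $\kappa$. Call its MI $\tilde I(\tau)$.

The MI is concave in the number of copies of each neuron, so Jensen's inequality, applied to one neuron at a time, gives $\tilde I(1)\le I$. On the other hand, each neuron is present with probability $1-e^{-\tau}$. Keep one copy of each neuron that is present. Its term in the chain rule can only increase when earlier neurons are absent, so $\tilde I(\tau)\ge(1-e^{-\tau})I$. For $k$-identical populations, Eqs. (8) and (18) give $\tilde I_A(1/\rho_k)\le\tilde I_B(1)$. Therefore

$$
I_A\le\frac{I_B}{1-e^{-1/\rho_k}}\le(\rho_k+1)\,I_B. \tag{26}
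$$

The construction of Eq. (6) works unchanged for binary neurons with small firing probabilities $\epsilon$ and $\epsilon a$, since they also obey Eq. (7). The worst-case ratio for $k$-identical populations in this wider class thus lies between $\rho_k$ and $\rho_k+1$.

In conclusion, distances among $k$ stimuli determine the MI of a Poisson population of bounded contrast within the factor $\rho_k$, and within no smaller factor. For weakly tuned neurons, the Bhattacharyya distance gives an accurate estimate for any number of stimuli. For sharply tuned neurons, the worst-case ambiguity grows as $\ln\kappa$, and comparing $k$ stimuli reduces it only by a factor of order $\ln k$. With exponentially many stimuli, no distance of fixed order can always tell a code whose MI saturates from one that cannot be decoded. We have not found the exact factor for $D_C$ used alone, which lies between $\rho_2$ and $2\rho_2$, or closed the additive gap in Eq. (26).

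---

[1] N. Brunel and J.-P. Nadal, Neural Comput. **10**, 1731 (1998).

[2] K. Kang and H. Sompolinsky, Phys. Rev. Lett. **86**, 4958 (2001).

[3] Z. Li, Y. Tian, M. P. Leighton, and C. W. Lynn, arXiv:2610.22206.

[4] D. Haussler and M. Opper, Ann. Statist. **25**, 2451 (1997).

[5] A. Kolchinsky and B. D. Tracey, Entropy **19**, 361 (2017); corrected version, arXiv:1706.02419.

[6] W. Huang and K. Zhang, arXiv:1903.01500.

[7] G. Aishwarya and D. Li, arXiv:2409.03664.

[8] E. Torgersen, *Comparison of Statistical Experiments* (Cambridge University Press, 1991).

[9] H.-Y. Lin, S. M. Moser, and P.-N. Chen, arXiv:1711.03310.

[10] W. E. Skaggs, B. L. McNaughton, K. M. Gothard, and E. J. Markus, in *Advances in Neural Information Processing Systems 5* (1993), p. 1030.

[11] J. Körner and K. Marton, in *Topics in Information Theory* (North-Holland, 1977), p. 411.

[12] H. Kim, B. Nachman, and A. El Gamal, arXiv:1508.04228.

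[13] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. (De Gruyter, 2012).

[14] J. Jiao, K. Venkat, Y. Han, and T. Weissman, IEEE Trans. Inf. Theory **61**, 2835 (2015); Y. Wu and P. Yang, *ibid.* **62**, 3702 (2016).

[15] R. G. Gallager, *Information Theory and Reliable Communication* (Wiley, 1968), Sec. 5.6.
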